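# The Value of Channel Foresight in Intelligent Reflecting Surface Assisted Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Long-term designs for over-the-air federated learning (FL) spread each device's energy over many rounds while an intelligent reflecting surface (IRS) is retuned in every round. We ask how much such a design gains from knowing the future channels. Our measure is the ratio between the best online and the omniscient values of the weighted aggregation error in the optimality-gap bound. Energy budgets are hard, and channels are independent across rounds with known laws. For $K$ devices, we determine the worst-case ratio up to a factor $1+o(1)$ as $K\to\infty$, uniformly in the horizon $T$ and the integer budget. With no binding peak limit and $T\ge K$, it is asymptotic to $\ln K/\ln\ln K$. In this regime, for a single-antenna receiver and independent device links, the worst case without an IRS is only $\Theta(\log\log K)$, whereas one one-bit reflecting element raises it to the full $\ln K/\ln\ln K$. Finally, for i.i.d. channels, weights proportional to $e^{-\delta(T-t)}$ and no binding peak limit, the worst case over all $K$ with lookahead periods of $\rho$ rounds is exactly $\tanh(\delta T/4)/\tanh(\delta\rho/4)$. The lower bounds use specially constructed channels.

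## I. Introduction

Federated learning trains a model at the network edge by repeatedly aggregating local gradients. Over-the-air computation (AirComp) performs each aggregation in one shared transmission, but its accuracy is limited by the weakest device. Two remedies are in common use. An IRS reshapes the channels within a round, and long-term power control moves energy to the rounds where it matters most [1]–[3].

Zhao, Wu, Chen, Wu and Poor [1] combined the two. They bounded the optimality gap by a weighted sum of aggregation errors in which later rounds weigh more. They then proposed an offline design with $\rho$ rounds of lookahead and an online design based on virtual queues [4]. Their Theorem 2 compares the online design with an omniscient one, allowing an additive loss and an overshoot of the energy budget. Their experiments suggest that a large IRS compensates for missing lookahead.

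However, this leaves open how much foresight is worth when the budgets cannot be exceeded, and whether the IRS changes the answer. Causal and noncausal scheduling have been compared for a single fading link [5]. More generally, such comparisons are called prophet inequalities [6], and cost-minimizing versions with a single requirement appear in [7], [8]. With $K$ resources, stochastic online packing has a ratio near one once capacities greatly exceed $\ln K$ [9], [10]. The order $\log K/\log\log K$ occurs in adversarial vector scheduling [11], and a double logarithm occurs in i.i.d. graph balancing [12]. Maximization over general downward-closed families is treated in [13], [14]. These results do not settle the present problem, in which a round may draw on all $K$ batteries at once and every shortfall enters a cost that is compared multiplicatively.

In this paper, we determine the worst-case value of foresight for channels that are independent across rounds with known laws. The main contributions are as follows.

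- We find the worst-case ratio, including its leading constant as $K\to\infty$, for every horizon and integer budget. The upper bound holds for any number of antennas and reflecting elements, and its policy never exceeds a budget.
- We show that an IRS can increase the worst-case ratio exponentially. With one antenna, independent device links, no binding peak limit and $T\ge K$, it is $\Theta(\log\log K)$ without an IRS and $(1+o(1))\ln K/\ln\ln K$ with a single one-bit element.
- For i.i.d. channels, geometric weights and no binding peak limit, we compute the exact worst case over $K$ for each lookahead length. A square-root split of the budget achieves it.

Several tools are borrowed. Imitating the marginals of an offline solution is standard [10], [15]. We also use the correlation-gap inequality [16], the stopping argument of Hoffmann-Jørgensen [17], and Tseitin's encoding of circuits [18]. Doubly exponential scales are used, for a different decomposition, in [12].

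Section II gives the model and Section III states the results. Section IV describes the policies, Section V illustrates the formulas, and Section VI concludes. The proofs are in the appendices.

*Notation:* Vectors and matrices are bold, $(x)_+=\max\{x,0\}$, and $\jmath^2=-1$. We write $\operatorname{polylog}K$ for a quantity bounded by a fixed power of $\ln K$.

## II. System Model

### A. Over-the-Air Aggregation

There are $K$ single-antenna devices, an IRS with $N$ elements, and a base station (BS) with $M$ antennas. In round $t$, device $k$ has the effective channel

$$\mathbf h_{kt}=\mathbf h_{d,kt}+\mathbf G_t\boldsymbol\Theta\,\mathbf h_{r,kt},\qquad \boldsymbol\Theta=\operatorname{diag}(e^{\jmath\theta_1},\dots,e^{\jmath\theta_N}).$$

The phases are continuous or come from a finite set, and *one-bit* means $\theta_i\in\{0,\pi\}$. Let $H_t$ collect all links of round $t$. When the devices are allotted energies $\mathbf p=(p_1,\dots,p_K)$, the least aggregation error is

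$$e(H_t,\mathbf p)=\min_{\boldsymbol\Theta,\ \mathbf m,\ |b_k|^2\le p_k}\ \sum_{k}\big|\mathbf m^{\rm H}\mathbf h_{kt}b_k-1\big|^2+\sigma^2\|\mathbf m\|^2,$$

where $\sigma^2>0$ is the noise power.

### B. Long-Term Objective

Under the online normalization of [1], the communication-dependent part of the optimality-gap bound is

$$\sum_{t=1}^T c_t(\mathbf p_t),\qquad c_t(\mathbf p)=w_t\,e(H_t,\mathbf p).\tag{1}$$

The weight $w_t>0$ is $(1-\mu\alpha)^{T-t}$ times a gradient-variance factor, where $\mu$ is the Polyak–Łojasiewicz constant and $\alpha$ is the learning rate. We treat the weights as known numbers. Our results concern the design objective (1), rather than the training loss itself.

We measure energy in units of one round at peak power. Every channel realization must satisfy

$$0\le p_{kt}\le1,\qquad \sum_t p_{kt}\le B\quad\text{for all }k.\tag{2}$$

We take $B=TP^{\rm avg}/P^{\max}$ to be an integer in $[1,T]$. When $B=1$, the peak limit is redundant.

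Two elementary facts will be used throughout. First, replacing $(b_k,\mathbf m)$ by $(\sqrt s\,b_k,\mathbf m/\sqrt s)$ gives

$$c_t(s\mathbf p)\le c_t(\mathbf p)/s,\qquad 0<s\le1.\tag{3}$$

Second, for $M=1$ and fixed $\boldsymbol\Theta$, the error $e_{\boldsymbol\Theta}$ minimized over the transceiver satisfies

$$\max_k\frac{\sigma^2}{\sigma^2+|h_{kt}|^2p_k}\ \le\ e_{\boldsymbol\Theta}\ \le\ \frac{\sigma^2}{\min_k|h_{kt}|^2p_k}.\tag{4}$$

The left side keeps one device's term and the noise term. The right side uses channel inversion.

## III. Problem Formulation and Foresight Analysis

### A. Problem Formulation

As in [1], we divide the horizon into $R$ periods of $\rho$ rounds, so that $T=R\rho$. A *$\rho$-lookahead policy* learns the channels of a period when that period begins. It may randomize and carry energy between periods, and it must obey (2).

Let $V_\rho$ be the infimum of the expectation of (1) over these policies. Thus $V_1$ is the online value and $V_T$ is the omniscient value. The *foresight ratio* is

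$$\Pi_\rho=V_\rho/V_T\ \ge 1 .$$

**Assumption 1 (Independent rounds).** $H_1,\dots,H_T$ are independent, and their laws are known.

**Assumption 2 (Independent devices).** Assumption 1 holds, $M=1$, the $\mathbf G_t$ are deterministic, and the $KT$ pairs $(h_{d,kt},\mathbf h_{r,kt})$ are mutually independent.

### B. Foresight Analysis

For $x\in[B,T]$, define the binomial rate function and its threshold by

$$\Phi(x)=x\ln\frac xB+(T-x)\ln\frac{T-x}{T-B},\qquad n=\max\{x\in[B,T]:\Phi(x)\le\ln K\}.$$

The second term of $\Phi$ is zero at $x=T$.

**Theorem 1 (Worst-case ratio).** Every system satisfying Assumption 1 has

$$\Pi_1\le(1+o(1))\,n/B .$$

Conversely, for any $T$, $B$ and weights, some system satisfying Assumption 2 has $\Pi_1\ge(1-o(1))\,n/B$. Its IRS may be taken to have one-bit or continuous phases. Both $o(1)$ terms tend to zero as $K\to\infty$, uniformly in all other parameters.

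*Proof.* See Appendices A, C and E. ∎

The formula has three notable regimes.

- If $B=1$, then $n=(1+o(1))\min\{T,\ \ln K/\ln\ln K\}$.
- If $(\ln K)/B\to x\in(0,\infty)$ and $T/B\to\infty$, then $n/B$ tends to the root $y>1$ of $y\ln y-y+1=x$.
- If $B/\ln K\to\infty$, then $n/B\to1$.

Without the IRS, the worst case under Assumption 2 is much smaller.

**Theorem 2 (No IRS).** Under Assumption 2 with $N=0$ and $K\ge2$,

$$\Pi_1\le128\,\big(\lceil\log_2\log_2K\rceil+2\big).$$

For $B=1$, $T\ge K\ge16$ and any weights, some such system has $\Pi_1\ge(\lfloor\log_2\log_2K\rfloor-1)/5$.

*Proof.* See Appendices B and D. ∎

**Theorem 3 (One element suffices).** For $B=1$, $T\ge K$ and any weights, there is a system satisfying Assumption 2, with a single one-bit element and only one device whose links are random, such that

$$\Pi_1\ge(1-o(1))\frac{\ln K}{\ln\ln K}\qquad(K\to\infty).$$

For one continuous-phase element, the same holds with $1/2-o(1)$ in place of $1-o(1)$.

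*Proof.* See Appendices D and E. ∎

The reason is that a phase chosen to rescue one device can weaken many others at once. The surface thus turns independent links into dependent energy demands.

**Theorem 4 (Exact value of lookahead).** Let the $H_t$ be i.i.d. with a known law, and let $w_t\propto e^{-\delta(T-t)}$ with $\delta>0$. Then

$$\Pi_\rho\le\frac{\tanh(\delta T/4)}{\tanh(\delta\rho/4)}.\tag{5}$$

For $B=1$ and every $T$, $\delta$ and divisor $\rho$ of $T$, the right side is the supremum of $\Pi_\rho$ over all $K$, $N$, noise powers and channel laws. This remains true under Assumption 2, with one-bit or continuous phases.

*Proof.* See Appendices A, C and E. ∎

## IV. Proposed Algorithms for Online and Lookahead Design

### A. Sampling With Throttling

This policy applies to any system. In round $t$, draw fresh independent samples of the channels of all other rounds and combine them with the observed $H_t$. Solve the omniscient problem for this sequence by a fixed measurable rule. Call its round-$t$ energy vector the *request* $\mathbf q_t$.

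If $n=T$, use $\mathbf p_t=(B/T)\mathbf q_t$. Otherwise, for $K\ge3$, put $\epsilon=1/\sqrt{\ln K}$ and use

$$\mathbf p_t=\frac{B\,\chi(X_t)}{n+1+\epsilon n}\,\mathbf q_t,\qquad X_t=\max_k\sum_{i<t}q_{ki},\qquad \chi(x)=e^{-(x-n)_+/(\epsilon n)}.\tag{6}$$

### B. Reserve Pools Without an IRS

Let $M=1$ and $N=0$. In terms of the noise cost $u=w_t\sigma^2|m|^2$,

$$c_t(\mathbf p)=\min_{u\ge0}\Big\{u+\sum_k\psi_{kt}(u,p_k)\Big\},\qquad \psi_{kt}(u,p)=w_t\Big(1-|h_{kt}|\sqrt{\tfrac{up}{w_t\sigma^2}}\Big)_+^2 .$$

The BS fixes baseline noise costs $\tau_t\ge0$. Each device is charged for its own misalignment and for any noise cost it needs above the baseline:

$$v_{kt}(p)=\min_{u\ge\tau_t}\{u-\tau_t+\psi_{kt}(u,p)\}.$$

Let $C=2B$ and define

$$\Gamma_k=\mathbb E\min\Big\{\sum_tv_{kt}(p_t):\ 0\le p_t\le1,\ \sum_tp_t\le C\Big\}.$$

Choose the baselines to minimize $\sum_t\tau_t+\sum_k\Gamma_k$, and call the minimum $V^{\rm dec}$.

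Each device now acts on its own channel only, so we drop the index $k$. Its *demand* $d_t(\lambda)$ at price $\lambda\ge0$ is the length of $\{p\in(0,1):-v_t'(p)>\lambda\}$. Set

$$D(\lambda)=\sum_td_t(\lambda),\qquad g(\lambda)=\mathbb E\,(D(\lambda)-C)_+ .$$

For $0\le j\le J=\lceil\log_2\log_2K\rceil$, put

$$\varepsilon_j=4^{-2^j},\qquad \lambda_j=\min\{\lambda\ge0:g(\lambda)\le\varepsilon_jC\}.$$

The device keeps $J+1$ virtual pools.

1. Pool $j<J$ has capacity $4C$. It serves the demands $d_t(\lambda_j)$ in order of arrival, partially if necessary, until it is empty.
2. Pool $J$ grants $2^{-i_t}d_t(\lambda_J)$, where $i_t=\big\lfloor\sum_{s<t}d_s(\lambda_J)/(3C)\big\rfloor$.

Let $\tilde p_t$ be the largest grant in round $t$. The device is allotted $p_t=\tilde p_t/(8(J+2))$.

### C. Square-Root Budget Split

Let $U_r$ be the expected optimal cost of period $r$ alone when it has the whole budget $B$. At the start of period $r$, solve that problem and multiply its energies by $\sqrt{U_r}/\sum_i\sqrt{U_i}$.

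**Remark 1.** We make no claim of computational efficiency. If the omniscient solver in Section IV-A is replaced by any feasible heuristic, the same guarantee holds relative to that heuristic's expected cost.

## V. Numerical Illustration

We evaluate the formulas and report no simulations. If each battery pays for about $\ln K$ full-power rounds out of many more, Theorem 1 gives a limiting worst-case ratio of $e$. For $\delta=0.01$ and $T=200$, the right side of (5) is about $9.25$ at $\rho=20$ and $1.89$ at $\rho=100$. Under the assumptions of Theorem 4, a lookahead of at least $(2/\delta)\ln(1+2/x)$ rounds guarantees $\Pi_\rho\le1+x$ for every $K$ and $T$.

Large ratios require a large peak-to-average ratio, since $\Pi_1\le T/B$. The experiments in [1] have $T/B\approx2$ and measure absolute accuracy, so our worst-case results do not contradict them.

## VI. Conclusion

We have determined the worst-case value of channel foresight for the objective (1), with hard budgets and independent rounds of known law. Under independent single-antenna links, it grows doubly logarithmically in $K$ without an IRS, and one reflecting element can make it grow almost logarithmically. The sharp constant in Theorem 2 and the corresponding ratios for Rayleigh or Rician fading are not determined here.

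## Appendix A: Upper Bounds in Theorems 1 and 4

For $B<T$, we have $\Phi(B)=\Phi'(B)=0$ and $\Phi''(x)=1/x+1/(T-x)$. Hence $\Phi$ is convex and increasing, and

$$\frac{(x-B)^2}{2x}\le\Phi(x)\le x\ln x.\tag{7}$$

*Theorem 1.* The pairs $(H_t,\mathbf q_t)$ are independent over $t$. Each has the same law as the corresponding pair in the omniscient solution. Therefore

$$\sum_t\mathbb E\,q_{kt}\le B,\qquad \sum_t\mathbb E\,c_t(\mathbf q_t)=V_T .$$

The choice $(B/T)\mathbf q_t$ is always feasible, so (3) gives $\Pi_1\le T/B$. This settles the case $n=T$.

Suppose $n<T$. Then $\Phi(n)=\ln K$, and (7) shows that $n\to\infty$ with $K$. Since $\chi$ is nonincreasing and $q_{kt}\le1$,

$$\sum_t\chi(X_t)q_{kt}\le\sum_t\chi\Big(\sum_{i<t}q_{ki}\Big)q_{kt}\le\int_0^\infty\chi(x-1)\,dx=n+1+\epsilon n .$$

Thus (6) satisfies (2) on every realization.

By Hoeffding's inequality [19], a sum of $T$ independent $[0,1]$-valued variables with total mean at most $B$ reaches $x\in[B,T]$ with probability at most $e^{-\Phi(x)}$. Convexity gives $\Phi(n+x)\ge(1+x/n)\ln K$ for $0\le x\le T-n$. A union bound over the devices then yields $\Pr(X_t>n+x)\le e^{-x\ln K/n}$ for all $x\ge0$. Consequently,

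$$\mathbb E\frac1{\chi(X_t)}\le1+\int_0^\infty\frac{e^{x/(\epsilon n)}}{\epsilon n}\,e^{-x/(\epsilon^2n)}\,dx=\frac1{1-\epsilon}.$$

Since $X_t$ is independent of $(H_t,\mathbf q_t)$, (3) gives

$$\Pi_1\le\frac nB\cdot\frac{1+\epsilon+1/n}{1-\epsilon}.$$

*Theorem 4.* The omniscient design spends at most $B$ per device in each period, so $V_T\ge\sum_rU_r$. The policy of Section IV-C is feasible, and by (3) it costs at most $(\sum_r\sqrt{U_r})^2$.

Let $W_r$ be the total weight of period $r$. For i.i.d. channels and geometric weights, $U_r\propto W_r\propto e^{\delta\rho r}$. Summing the geometric series gives

$$\Pi_\rho\le\frac{(\sum_r\sqrt{W_r})^2}{\sum_rW_r}=\frac{\tanh(\delta T/4)}{\tanh(\delta\rho/4)}.\tag{8}$$

## Appendix B: Upper Bound in Theorem 2

We may assume that each $|h_{kt}|$ takes finitely many values. Indeed, round the magnitudes down to finite grids. A policy for the rounded system costs no more on the true one. As the grids are refined and extended, the omniscient values converge by continuity and dominated convergence, because $c_t\le Kw_t$.

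The function $\psi_{kt}$ is continuous and nonincreasing in both arguments. It is jointly convex because $\sqrt{up}$ is concave. Hence $v_{kt}$ is continuous, convex, nonincreasing and nonnegative. Since $\psi_{kt}$ depends only on $up$,

$$v_{kt}(p/s)+\tau_t\le s\,(v_{kt}(p)+\tau_t),\qquad s\ge1.\tag{9}$$

Letting the BS use the largest of the devices' minimizers $u$ gives

$$c_t(\mathbf p)\le\tau_t+\sum_kv_{kt}(p_k).\tag{10}$$

**Lemma 1.** $V^{\rm dec}\le2V_T$.

*Proof.* The problem defining $V^{\rm dec}$ is a finite convex program. Its variables are the $\tau_t$ and, for each value of the row $(|h_{k1}|,\dots,|h_{kT}|)$, the pairs $(u_{kt},p_{kt})$. The budget constraints are strictly feasible at $p=0$.

Strong duality therefore supplies multipliers $\Lambda_k\ge0$, each a function of row $k$ only, such that

$$V^{\rm dec}=\sum_tI_t-2B\sum_k\mathbb E\Lambda_k,$$

where

$$I_t=\inf_{\tau\ge0}\Big\{\tau+\sum_k\mathbb E\inf_{u\ge\tau}\big(u-\tau+\phi_{kt}(u)\big)\Big\},\qquad \phi_{kt}(u)=\min_{0\le p\le1}\{\psi_{kt}(u,p)+\Lambda_kp\}.$$

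Weak duality for the omniscient problem, with the same multipliers, gives

$$V_T\ge\sum_tO_t-B\sum_k\mathbb E\Lambda_k,\qquad O_t=\mathbb E\inf_{u\ge0}\Big\{u+\sum_k\phi_{kt}(u)\Big\}.$$

It remains to show that $O_t\ge I_t/2$. Any continuous, convex, nonincreasing $\phi\ge0$ satisfies

$$\inf_{u\ge\tau}\{u-\tau+\phi(u)\}=\phi(\infty)+\int_\tau^\infty\min\{1,-\phi'(u)\}\,du .$$

Put $y_k(u)=\min\{1,-\phi_{kt}'(u)\}$. Applying the identity twice for $I_t$ and once for $O_t$ gives

$$I_t=\sum_k\mathbb E\phi_{kt}(\infty)+\int_0^\infty\min\Big\{1,\sum_k\mathbb Ey_k\Big\}du,$$

$$O_t=\sum_k\mathbb E\phi_{kt}(\infty)+\int_0^\infty\mathbb E\min\Big\{1,\sum_ky_k\Big\}du .$$

For each $u$, the $y_k(u)$ are independent and lie in $[0,1]$. Hence

$$\mathbb E\min\Big\{1,\sum_ky_k\Big\}\ge1-\prod_k(1-\mathbb Ey_k)\ge\tfrac12\min\Big\{1,\sum_k\mathbb Ey_k\Big\}.\qquad∎$$

**Lemma 2.** For each device, $\tilde p_t\le1$ and $\sum_t\tilde p_t\le(4J+8)C$ always. Moreover,

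$$\sum_t\mathbb E\,v_t(\tilde p_t)\le8\Gamma+2\varepsilon_J\sum_t\tau_t .$$

*Proof.* The function $g$ is nonincreasing, right-continuous and tends to zero. So the $\lambda_j$ exist and are nondecreasing.

All demands are at most $1$. The demands made to pool $J$ while $i_t$ has a given value total at most $3C+1\le4C$. That pool therefore grants at most $8C$, which proves the energy claims.

For the cost, convexity gives the representation

$$v_t(p)=v_t(1)+\int_0^\infty(d_t(\lambda)-p)_+\,d\lambda.\tag{11}$$

It follows that

$$\Gamma\ge\sum_t\mathbb E\,v_t(1)+\int_0^\infty g(\lambda)\,d\lambda.\tag{12}$$

For $\lambda<\lambda_j$ we have $g(\lambda)>\varepsilon_jC$, and so

$$\mathbb ED(\lambda)\le C+g(\lambda)\le(1+1/\varepsilon_j)\,g(\lambda).\tag{13}$$

Write $D_j=D(\lambda_j)$. Markov's inequality gives $\Pr(D_j\ge2C)\le\varepsilon_j$. When the partial sums of $D_j$ first reach $2C$, they are below $3C$. Given the past at that time, the remaining sum is stochastically at most $D_j$, because the rounds are independent. Hence, for integers $i\ge1$,

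$$\mathbb E(D_j-4C)_+\le\varepsilon_j\,g(\lambda_j)\le\varepsilon_{j+1}C,\qquad \Pr(D_j\ge3Ci)\le\varepsilon_j^{\,i}.\tag{14}$$

We now bound the shortage $S(\lambda)=\sum_t\mathbb E(d_t(\lambda)-\tilde p_t)_+$ in three ranges.

*Low prices.* For $\lambda<\lambda_0$, (13) gives $S(\lambda)\le5g(\lambda)$.

*Intermediate prices.* For $\lambda_j\le\lambda<\lambda_{j+1}$, the shortage is at most the expected demand left unserved by pool $j$. By (14), $S(\lambda)\le\varepsilon_{j+1}C<g(\lambda)$.

*High prices.* Write $d_t=d_t(\lambda_J)$. By (11) and (9),

$$\int_{\lambda_J}^\infty(d_t(\lambda)-\tilde p_t)_+\,d\lambda\le v_t(2^{-i_t}d_t)-v_t(d_t)\le(2^{i_t}-1)\big(v_t(d_t)+\tau_t\big).$$

The index $i_t$ is independent of $v_t$, and (14) gives

$$\mathbb E(2^{i_t}-1)\le\sum_{i\ge1}2^{i-1}\varepsilon_J^{\,i}\le2\varepsilon_J .$$

By (11)–(13),

$$\sum_t\mathbb Ev_t(d_t)\le\sum_t\mathbb Ev_t(1)+\int_0^{\lambda_J}\mathbb ED(\lambda)\,d\lambda\le(1+1/\varepsilon_J)\Gamma .$$

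So the high prices contribute at most $3\Gamma+2\varepsilon_J\sum_t\tau_t$. By (12), the other two ranges and the terms $v_t(1)$ together contribute at most $5\Gamma$. ∎

Since $\varepsilon_J\le1/K$, (10) and the two lemmas show that the energies $\tilde p$ have expected cost at most $8V^{\rm dec}\le16V_T$. They total at most $8(J+2)B$ per device. Dividing them by $8(J+2)$ and applying (3) proves the upper bound.

## Appendix C: Lower Bounds in Theorems 1 and 4

### 1) Conventions

All constructions have $M=1$ and, when there is an IRS, $\mathbf G_t=(1,\dots,1)$. Until Appendix E the phases are one-bit. Put $x_i=(1+e^{\jmath\theta_i})/2\in\{0,1\}$. By choosing a device's links, we can make its channel any affine function of $\mathbf x$.

We specify the channels of round $t$ up to a common factor $\sqrt{w_t/a_t}$, where $a_t>0$ is ours to choose. Before this factor is applied, each device is *null* (channel $0$), *weak* (channel $1$), or *strong* (magnitude at least $A$, where $A>T$).

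Costs are measured in units of $\sigma^2$. Let $\kappa=\sigma^2\max_ta_t/w_t$, which we may make arbitrarily small. By (4), the following hold.

- **(L)** A round costs at least $a_t/(\eta+\kappa)$ if some weak device has energy $\eta$. It costs at least $a_t/\kappa$ if some device is null.
- **(U)** Take configurations without null devices and a feasible energy plan for the weak devices. Multiply the plan by $1-T/A$ and give each strong device $1/A$. The result is feasible. A round whose weak devices have least planned energy $\eta$ costs at most $a_t/((1-T/A)\eta)$. A round without weak devices costs at most $a_t/A$.

We may add devices that are always strong. We may also append rounds in which all channels are arbitrarily large. Such rounds cannot lower $V_1$, and by (3) and (4) they raise $V_T$ arbitrarily little.

### 2) A surface that must guess the future

A Boolean clause is represented by a device whose channel is $A$ times the number of true literals. That device is null if the clause fails and strong otherwise. A circuit with two-input gates can therefore be enforced with one element per wire and at most four devices per gate, each depending on at most three elements. An output wire $x_i$ is attached to a *load device* with channel $A(1-x_i)+x_i$, which is weak exactly when the output is $1$.

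Let $\omega_1,\dots,\omega_T$ be independent uniform strings of $L$ bits, and let $\nu=\lceil\log_2(2T^2)\rceil$. The circuit has three inputs:

- an $L$-bit register;
- a *guess* $\gamma\in\mathbb F_2^{LT}$, made of $T$ blocks of $L$ bits;
- a $\nu$-bit integer $j$.

In round $t$, the register is forced to equal $\omega_t$ by $L$ one-literal clauses. These are the only random devices. Each depends on its own bit, so Assumption 2 holds. The circuit also requires the register to equal some block of $\gamma$.

Let $\mathcal F$ be a family of affine maps $\mathbb F_2^{LT}\to\mathbb F_2^\nu$, with values read as integers, that includes the constants $0,\dots,T-1$. Each $f\in\mathcal F$ has a load device, which is weak exactly when

$$(f(\gamma)+j)\bmod T<B.\tag{15}$$

The constant maps ensure that some load device is weak whenever all clauses hold. The numbers of elements and devices are at most $|\mathcal F|$ times a fixed polynomial in $LT$.

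The omniscient design uses $\gamma=(\omega_1,\dots,\omega_T)$ and $j=t-1$. Each load device is then weak exactly $B$ times, so (U) gives

$$V_T\le\frac{\sum_ta_t}{1-T/A}.\tag{16}$$

Now fix any $\rho$-lookahead policy. If all clauses hold in round $t$, let $(\gamma_t,j_t)$ be the encoded inputs and let $\eta_t$ be the least energy of a weak device. Otherwise set $\gamma_t=(\omega_t,\dots,\omega_t)$ and $j_t=\eta_t=0$. In both cases the round costs at least $a_t/(\eta_t+\kappa)$, and each $f$ satisfying (15) at $(\gamma_t,j_t)$ is allotted at least $\eta_t$.

Let $\mathcal E$ be the event that no $\omega_t$ is a block of a vector in the span of the guesses from earlier periods. That span is independent of $\omega_t$ and has at most $2^T$ vectors. Hence

$$\Pr(\mathcal E^c)\le T^2\,2^{T-L}.\tag{17}$$

Since $\gamma_t$ contains $\omega_t$ as a block, guesses taken from distinct periods are linearly independent on $\mathcal E$.

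### 3) Theorem 4

Take $B=1$ and $a_t=w_t$, so that the channels are i.i.d. Let $\mathcal F$ contain all affine maps. In period $r$, let $t_r$ be a round with the largest $\eta_t$.

On $\mathcal E$, linear independence provides an $f$ that satisfies (15) in all of $t_1,\dots,t_R$. Its budget forces $\sum_r\eta_{t_r}\le1$. By the Cauchy–Schwarz inequality, the cost on $\mathcal E$ is at least

$$\sum_r\frac{W_r}{\eta_{t_r}+\kappa}\ge\frac{(\sum_r\sqrt{W_r})^2}{1+R\kappa}.$$

Let $L,A\to\infty$ and $\kappa\to0$. By (16) and (17), the ratio approaches the right side of (8).

### 4) Theorem 1

We may assume $B<T$. First suppose that $T\le\ln^4K$. Take

$$a_t=1,\qquad L=2T+\lceil\ln K\rceil,\qquad A=\ln^5K,\qquad \kappa\le\ln^{-5}K .$$

Let $s$ be the largest integer in $[B,T]$ with $\Phi(s)\le\ln K-\sqrt{\ln K}$. We claim that $s\ge(1-o(1))n$. This is clear if $s=T$. Otherwise $\Phi(s+1)>(1-\epsilon)\ln K$, so $s\to\infty$ by (7). Convexity gives $\Phi\big(B+(1-\epsilon)(n-B)\big)\le(1-\epsilon)\ln K$, and hence $s+1>(1-\epsilon)n$.

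We choose $\mathcal F$ by the probabilistic method. A *test* consists of linearly independent $\gamma_1,\dots,\gamma_T$, $\nu$-bit integers $j_1,\dots,j_T$, and a vector $\mathbf z\in\{0,\dots,TK\}^T$. There are $\exp(\operatorname{polylog}K)$ tests. A map $f$ *passes* a test if the set $S_f$ of rounds where (15) holds satisfies

$$\sum_{t\in S_f}z_t\ge\frac sT\sum_tz_t .$$

Fix a test and draw $f$ uniformly. The values $f(\gamma_t)$ are independent and uniform. Each residue modulo $T$ has probability at least $T^{-1}(1-1/(2T))$. So every $s$-element set equals $S_f$ with probability at least

$$\tfrac12(B/T)^s(1-B/T)^{T-s}.$$

By averaging, every $s$-element set has a cyclic shift that satisfies the passing inequality. At least a fraction $1/T$ of these sets therefore satisfy it. The standard type bound [20] states that $\Pr(\mathrm{Bin}(T,B/T)=s)\ge e^{-\Phi(s)}/(T+1)$. Thus

$$\Pr(f\text{ passes})\ge\frac{e^{\sqrt{\ln K}}}{2T(T+1)K}.$$

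Draw $\lfloor Ke^{-\sqrt{\ln K}/2}\rfloor$ maps independently. They all fail a given test with probability at most $\exp\big(-e^{\sqrt{\ln K}/2}/\operatorname{polylog}K\big)$. For large $K$, a union bound gives a family in which every test is passed by some map. Add the constant maps. The resulting system has at most $Ke^{-\sqrt{\ln K}/2}\operatorname{polylog}K\le K$ devices.

Consider an online policy on the event $\mathcal E$. If $\sum_t\eta_t>0$, apply the test with $z_t=\lfloor TK\eta_t/\sum_i\eta_i\rfloor$. The budget of a passing device gives

$$B\ge\Big(1-\frac1K\Big)\frac sT\sum_t\eta_t,$$

which also holds when $\sum_t\eta_t=0$. The cost on $\mathcal E$ is therefore at least

$$\frac{T^2}{\sum_t\eta_t+T\kappa}\ge(1-o(1))\frac{Ts}{B}.$$

With (16) and (17), this gives $\Pi_1\ge(1-o(1))n/B$.

Finally, suppose that $T>\ln^4K$. By (7), $(n-B)^2\le2n\ln K$. If $B>\ln^2K$, then $n/B=1+o(1)$ and there is nothing to prove. Otherwise $n=O(\ln^2K)$. Use the construction with $T'=\lfloor\ln^4K\rfloor$ rounds and append the rest. Comparing second derivatives of the two rate functions gives

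$$\Phi_{T'}(n)\le\Phi_T(n)+\frac{(n-B)^2}{2(T'-n)}\le\ln K+o(1).$$

By convexity, the threshold for $T'$ is at least $(1-o(1))n$, which completes the proof.

## Appendix D: Lower Bounds in Theorems 2 and 3

### 1) A common construction

Let $B=1$, and take $K_0$ devices and $Q$ levels. Level $\ell$ partitions the devices into blocks of size $\beta_\ell$, and the partitions are nested. Each block has one round, and the levels occur in increasing order. All rounds of level $\ell$ use the same value $a_t=a^{(\ell)}$.

In the round of a level-$\ell$ block, the weak devices are the members $k$ with $\xi_{k\ell}=1$, provided no device is null. The indicators $\xi_{k\ell}$ have mean $\pi_\ell$, and the indicators of different rounds are independent. For round $t$, with block $\mathcal B_t$ at level $\ell$, define

$$Z_t=\frac1{\beta_\ell}\sum_{k\in\mathcal B_t}\ \prod_{i\le\ell}\frac{\xi_{ki}}{\pi_i},\qquad \mathbb EZ_t=1 .$$

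In both applications, the law of $Z_t$ depends only on the level, and we denote a copy by $Z^{(\ell)}$.

**Lemma 3.** The online value satisfies

$$V_1\ge\frac1{1+Q\kappa}\Big(\sum_\ell\sqrt{a^{(\ell)}K_0/\beta_\ell}\ \,\mathbb E\sqrt{Z^{(\ell)}}\Big)^2 .$$

*Proof.* Let $\eta_t$ be the least energy of a weak device in round $t$. Set $\eta_t=0$ if there is none or if some device is null. Let $t(k,\ell)$ be the round of the level-$\ell$ block containing $k$. The budget gives

$$\sum_\ell\xi_{k\ell}\,\eta_{t(k,\ell)}\le1 .$$

Multiply by $\prod_{i\le Q}\xi_{ki}/\pi_i$ and take expectations. In term $\ell$, the factors with $i>\ell$ have mean one and are independent of the rest, because the policy is online. Averaging over $k$ yields

$$\sum_t\frac{|\mathcal B_t|}{K_0}\,\mathbb E\big[Z_t(\eta_t+\kappa)\big]\le1+Q\kappa .$$

By (L), the expected cost is at least $\sum_t\mathbb E\big[a_t\mathbf 1\{Z_t>0\}/(\eta_t+\kappa)\big]$. The Cauchy–Schwarz inequality finishes the proof. ∎

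For the omniscient design, fix $m\ge2$. A device that is weak at level $\ell$ is given the planned energy

$$(1-1/m)\,m^{-j_{k\ell}},\qquad j_{k\ell}=\sum_{i>\ell}\xi_{ki}.\tag{18}$$

Its total is at most $1$. We also use Hölder's inequality in the form $\mathbb E\sqrt Z\ge(\mathbb EZ^2)^{-1/2}$, valid for $Z\ge0$ with $\mathbb EZ=1$. The bounds below are stated in the limit $A\to\infty$, $\kappa\to0$.

### 2) Theorem 2

Let all indicators be independent, and realize them by direct links equal to $1$ or $A$. Choose

$$Q=\lfloor\log_2\log_2K\rfloor-1,\quad \pi_\ell=2^{-2^\ell},\quad \beta_\ell=\frac1{\pi_1\cdots\pi_\ell},\quad K_0=\beta_Q,\quad a^{(\ell)}=\frac{\beta_\ell}{K_0}.$$

There are at most $K$ devices and at most $K$ rounds. Independence gives $\mathbb E(Z^{(\ell)})^2\le2$, so Lemma 3 yields $V_1\ge Q^2/2$.

With $m=2$ in (18), a level-$\ell$ round costs at most

$$2a^{(\ell)}\Big(1+\sum_{k\in\mathcal B_t}\xi_{k\ell}\,(2^{j_{k\ell}}-1)\Big).$$

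Here $\mathbb E\,2^{j_{k\ell}}=\prod_{i>\ell}(1+\pi_i)\le1/(1-\pi_{\ell+1})$ and $\beta_\ell\pi_{\ell+1}=1/4$. The inner sum therefore has mean at most $1/15$. Hence $V_T\le32Q/15$, and the limiting ratio is at least $15Q/64>Q/5$.

### 3) Theorem 3

All members of a block now share one indicator $\xi_t$. The single element realizes this with independent links. In round $t$:

- the members of $\mathcal B_t$ have the deterministic channel $A(1-x_1)+x_1$;
- one extra device has channel $Ax_1$ if $\xi_t=1$, and $A(1-x_1)$ if $\xi_t=0$;
- all other devices have channel $A$.

Only the setting $x_1=\xi_t$ avoids a null device.

Let $m=\lceil\ln\ln K\rceil$, and let $Q$ be the largest integer with $(m^3Q)^Q\le K$. Then $Q=(1-o(1))\ln K/\ln\ln K$. Choose

$$\pi_\ell=\pi_*=\frac1{m^2Q},\quad \beta_\ell=(m^3Q)^{\ell-1},\quad K_0=\beta_Q,\quad a^{(\ell)}=\frac{\beta_\ell}{\pi_*K_0}.$$

There are at most $2K_0\le K$ rounds and devices.

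Write $Z_t=(\xi_t/\pi_*)Y_t$. At level one, $Y_t=1$. At higher levels, $Y_t$ is the average of the $m^3Q$ independent variables $Z$ of the sub-blocks, and it is independent of $\xi_t$. Therefore

$$\mathbb E(Y^{(\ell)})^2\le1+\frac1m\,\mathbb E(Y^{(\ell-1)})^2\le\frac1{1-1/m}$$

by induction. It follows that $\mathbb E\sqrt{Z^{(\ell)}}\ge\sqrt{\pi_*(1-1/m)}$, and Lemma 3 gives $V_1\ge(1-1/m)Q^2$.

Since $\mathbb E\,m^{j_{k\ell}}\le(1+\pi_*m)^Q\le e^{1/m}$, the plan (18) gives $V_T\le Qe^{1/m}/(1-1/m)$. Thus $\Pi_1\ge(1-o(1))Q$.

## Appendix E: Continuous Phases

We add deterministic devices that force each phase close to $\{0,\pi\}$. Fix $\zeta\in(0,1)$ and put $\vartheta=\zeta/(2A)$. Let $\mathcal G$ be a $\vartheta^2$-net of the angles at distance at least $\vartheta$ from $\{0,\pi\}$, chosen inside that set. For each element $i$ and each $\varphi\in\mathcal G$, add a *guard* device with channel

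$$\frac{2A}{\vartheta}\big(e^{\jmath\theta_i}-e^{\jmath\varphi}\big).$$

This takes $O(A^2/\zeta^2)$ guards per element. All guards are strong at one-bit configurations, so (U) is unchanged.

If some phase is at distance at least $\vartheta$ from $\{0,\pi\}$, then some guard has magnitude at most $\zeta$. Otherwise, rounding the phases changes each original channel by at most $3A\vartheta/2\le\zeta$. Every configuration therefore falls into one of two cases:

- Some channel has magnitude at most $\zeta$. We treat the round as having a null device.
- The rounded configuration has no null device, and its weak devices have true magnitude at most $1+\zeta$.

Since energies are at most $1$, (4) shows that (L) holds with $\kappa+3\zeta$ in place of $\kappa$. The preceding proofs then apply to the rounded configurations, with the following parameters.

For Theorem 4, let $\zeta\to0$, since $K$ is unrestricted. For Theorem 1, take $\zeta=\ln^{-5}K$, which multiplies the device count by only $\operatorname{polylog}K$.

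For Theorem 3, let $Q$ be the largest integer with $(m^3Q)^Q\le\sqrt K/\ln^3K$, and take $A=K_0\ln K$ and $\zeta=1/\ln K$. There are $O(K_0^2\ln^4K)=o(K)$ guards. The relative errors $Q\zeta$, $2K_0/A$ and $1/(\pi_*A)$ all tend to zero. Hence $\Pi_1\ge(1-o(1))Q=(1/2-o(1))\ln K/\ln\ln K$. ∎
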